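# When Can Kernel Mean Matching Replace Discrepancy Minimization in Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

For the squared loss and a universal kernel, the discrepancy is a distance between distributions. We ask when this distance is a maximum mean discrepancy (MMD) up to constant factors, so that the semi-definite program minimizing it can be replaced by the quadratic program of kernel mean matching (KMM). We prove a dichotomy valid for every kernel: either the discrepancy is equivalent to the MMD of an explicit product kernel, or it contains every finite metric space almost isometrically. For a radial kernel with non-increasing spectral density $\lambda$ on a bounded domain, we show that the first case holds exactly when the hypothesis space is closed under products and $\int_1^\infty t^{-2}\log\lambda(t)\,dt$ converges. For Matérn kernels, KMM is therefore a constant-factor approximation of discrepancy minimization, and $O(1/\epsilon)$ quadratic programs give relative accuracy $\epsilon$, whatever the sample sizes. For Gaussian kernels, we prove that no choice of the matching kernel gives a constant factor. With $m$ source points, the best possible factor is $\Omega(m^{1/4})$ in the plane, and it is $\sqrt m$ up to a factor $O(\sqrt{\log m})$ in high dimension.

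*Key words:* learning theory, domain adaptation, kernel methods, metric embeddings.

## 1 Introduction

In domain adaptation, a learner has labeled points from a source distribution and unlabeled points from the target distribution on which it will be tested. A common strategy is to reweight the source points so that they resemble the target sample, and then to train on the weighted data. The outcome depends on how resemblance is measured.

Kernel mean matching (KMM), due to Huang et al. [11] and analyzed by Yu and Szepesvári [22], uses the distance between mean feature vectors, known as the maximum mean discrepancy (MMD) [9]. It requires one quadratic program (QP). Mansour et al. [15], building on Ben-David et al. [2], introduced the *discrepancy*, which is defined from the loss and the hypothesis set. Cortes and Mohri [5] proved that, for the squared loss and a universal kernel, the discrepancy is a distance, and they bounded the effect of adaptation on kernel ridge regression in terms of it. Their discrepancy minimization (DM) algorithm solves a semi-definite program to relative accuracy $\epsilon$ using $O(\sqrt{r\log r}/\epsilon)$ QPs. For a strictly positive definite kernel, the rank $r$ is typically the total number of source and target points.

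The case made in [5] for DM over KMM is that DM takes the loss and the hypothesis set into account. But the kernel used by KMM is a free parameter, and it could be designed with both in mind. This raises a question that seems not to have been studied. *Is the discrepancy a new kind of distance, or is it equivalent to the MMD of a well-chosen kernel?*

The closest result we know is one-sided. Viering et al. [21] observed that the discrepancy for a kernel $K$ is bounded by the MMD for $K^2$, since the two are the spectral and the Frobenius norm of one operator. Staib and Jegelka [20] used products of Gaussian hypotheses in a related way. The operators involved also appear in analysis. Holub [10] showed that a closed space of compact operators on a Hilbert space either is isomorphic to a Hilbert space or contains $c_0$. For Gaussian kernels, our operators are the Hankel forms of Janson et al. [13], whose norm is equivalent to a weighted supremum norm. These works do not determine which kernels admit a reverse inequality, or how good the weights returned by KMM can be.

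We address both problems. Section 2 gives the definitions. In Section 3, we adapt the argument behind Holub's theorem to obtain a dichotomy for arbitrary kernels. Our first main result then decides between its two cases for all radial kernels with a non-increasing spectral density. The criterion involves Krein's logarithmic integral from prediction theory. Matérn kernels fall on one side and Gaussian kernels on the other.

Section 4 treats the algorithms. For Matérn kernels, we remove the dependence on $r$ from the iteration bound of [5]. For the Laplace kernel on a sphere, the constants do not depend on the dimension either. Our second main result is a lower bound for Gaussian hypotheses. It holds against *every* matching kernel, even one chosen after seeing the source sample, and it is nearly tight in high dimension. The two main results are proved in the appendix.

## 2 Preliminaries

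### 2.1 Learning scenario

Let $K$ be a positive definite symmetric (PDS) kernel on a set $\mathcal X$, meaning that its Gram matrices are positive semi-definite. Let $\mathbb H$ be its reproducing kernel Hilbert space (RKHS) of functions on $\mathcal X$, and let $\Phi(x)=K(x,\cdot)$. The hypothesis set is $H=\{h\in\mathbb H:\|h\|\le\Lambda\}$ and the loss is the squared loss.

The learner receives a set $S\subset\mathcal X$ of $m$ source points and the empirical distribution $\widehat P$ of a target sample, in which points may be repeated. It selects weights $q$ in the simplex $\Delta(S)$ of distributions on $S$. Unless otherwise stated, measures have finite support. We write $\mathcal M_0(A)$ for the signed measures on $A$ with total mass zero. Each of them is a multiple of a difference of two distributions.

### 2.2 Discrepancy and mean matching

For a signed measure $\mu$, define the operator $\mathbf M(\mu)=\sum_x\mu(x)\,\Phi(x)\otimes\Phi(x)$, so that

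$$\langle \mathbf M(\mu)f,g\rangle=\int fg\,d\mu\qquad(f,g\in\mathbb H).\tag{1}$$

Let $D(\mu)=\|\mathbf M(\mu)\|$ be its spectral norm. As in [15, 5],

$$\operatorname{disc}(P,Q)=\max_{h,h'\in H}\Big|\int (h-h')^2\,d(P-Q)\Big|=4\Lambda^2D(P-Q).$$

We drop the factor $4\Lambda^2$ and call $D$ the discrepancy. For a PDS kernel $K'$, let $\operatorname{MMD}_{K'}(\mu)^2=\iint K'\,d\mu\,d\mu$. Expanding the squared norms gives

$$D(\mu)\le\|\mathbf M(\mu)\|_F=\operatorname{MMD}_{K^2}(\mu),\qquad \|\mathbf M(\mu)g\|=\operatorname{MMD}_K(g\mu)\quad(g\in\mathbb H).\tag{2}$$

Two seminorms on $\mathcal M_0(\mathcal X)$ are *equivalent* if each is at most a constant multiple of the other.

**Definition 1** *The discrepancy is* Euclidean *if there are a constant $C$ and a map $\Psi$ from distributions to a Hilbert space such that, for all $P$ and $Q$,*
$$D(P-Q)\le\|\Psi(P)-\Psi(Q)\|\le C\,D(P-Q).$$

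Equivalence to an MMD is the special case where $\Psi$ is affine.

DM minimizes $D(\widehat P-q)$ over $\Delta(S)$. By KMM with kernel $K'$ we mean the minimization of $\operatorname{MMD}_{K'}(\widehat P-q)$ over the same set.

**Definition 2** *The approximation ratio $R(K',S)$ is the smallest $C\in[1,\infty]$ such that, for every target sample in $\mathcal X$ and every solution $q$ of KMM with kernel $K'$,*
$$D(\widehat P-q)\le C\min_{q'\in\Delta(S)}D(\widehat P-q').$$

The algorithm of [5] starts from the minimizer of the Frobenius norm, which is KMM with kernel $K^2$. The following bound on that starting point will serve as a benchmark.

**Proposition 1** *For every $K$ and every set $S$ of $m$ points, $R(K^2,S)\le1+\sqrt m$.*

*Proof.* Let $\mathbf A=\mathbf M(\widehat P-q)$ for a KMM solution $q$, and $\mathbf B=\mathbf M(\widehat P-q^*)$ for a DM solution $q^*$. The optimality of $q$ gives $\langle \mathbf A,\mathbf B-\mathbf A\rangle_F\ge0$. Since $\mathbf B-\mathbf A$ has rank at most $m$,
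$$\|\mathbf B-\mathbf A\|_F^2\le\langle \mathbf B,\mathbf B-\mathbf A\rangle_F\le\sqrt m\,\|\mathbf B\|\,\|\mathbf B-\mathbf A\|_F .$$
Hence $\|\mathbf A\|\le(1+\sqrt m)\|\mathbf B\|$. ∎

## 3 Theoretical Analysis

### 3.1 A dichotomy for general kernels

For a finite set $L\subset\mathcal X$, define the PDS kernel
$$K_L(x,x')=K(x,x')\sum_{a\in L}K(x,a)K(x',a).$$
By (2), $\operatorname{MMD}_{K_L}(\mu)^2=\sum_{a\in L}\|\mathbf M(\mu)\Phi(a)\|^2$, which is at most a constant times $D(\mu)^2$. Thus $D$ is equivalent to $\operatorname{MMD}_{K_L}$ if and only if, for some $C_0$,

$$\|\mathbf M(\mu)\|\le C_0\max_{a\in L}\|\mathbf M(\mu)\Phi(a)\|\qquad\text{for all }\mu\in\mathcal M_0(\mathcal X).\tag{3}$$

**Theorem 1 (Dichotomy)** *For every PDS kernel, exactly one of the following holds.*

*(a) $D$ is equivalent to $\operatorname{MMD}_{K_L}$ for some finite set $L$.*

*(b) For every finite metric space $(Z,\rho)$ and every $\epsilon>0$, there are distributions $(P_u)_{u\in Z}$ and $t>0$ such that, for all $u,v\in Z$,*
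$$(1-\epsilon)\,t\rho(u,v)\le D(P_u-P_v)\le(1+\epsilon)\,t\rho(u,v).$$

*The discrepancy is Euclidean if and only if (a) holds.*

*Proof.* Suppose that (a) fails, and let $\Pi_L$ be the orthogonal projection onto the span of $\Phi(L)$. For fixed $L$, the norm $\|\mathbf M\Pi_L\|$ is at most a constant times $\max_{a\in L}\|\mathbf M\Phi(a)\|$. Since (3) fails, for every $L$ and $\eta>0$ there is $\mu\in\mathcal M_0(\mathcal X)$ with $\|\mathbf M(\mu)\|=1$ and $\|\mathbf M(\mu)\Pi_L\|\le\eta$.

Let $Z=\{1,\dots,n\}$. Starting from any finite set $L_1$, choose such a measure $\mu_j$ for $L_j$, and put $L_{j+1}=L_j\cup\operatorname{supp}\mu_j$. The operator
$$\mathbf N_j=(\mathbf I-\Pi_{L_j})\mathbf M(\mu_j)(\mathbf I-\Pi_{L_j})$$
is within $2\eta$ of $\mathbf M(\mu_j)$. It is self-adjoint, and its range lies in that of $\Pi_{L_{j+1}}-\Pi_{L_j}$. These ranges are mutually orthogonal, so $\|\sum_jc_j\mathbf N_j\|=\max_j|c_j|\|\mathbf N_j\|$. Consequently,
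$$\Big|D\Big(\sum_jc_j\mu_j\Big)-\|c\|_\infty\Big|\le2(n+1)\eta\,\|c\|_\infty\qquad(c\in\mathbb R^n).$$
Let $P_0$ be uniform on $L_{n+1}$, and set $P_u=P_0+t\sum_j\rho(u,j)\mu_j$. For small $t$ these are distributions. Since $\max_j|\rho(u,j)-\rho(v,j)|=\rho(u,v)$, a small enough $\eta$ gives (b).

In case (a) the discrepancy is Euclidean. In case (b) it is not, since every embedding of the Hamming cube $\{0,1\}^k$ in a Hilbert space has distortion at least $\sqrt k$ [7]. ∎

Thus, if any embedding in a Hilbert space works, however nonlinear, then so does an explicit MMD.

In case (b), no MMD can even rank candidate sources approximately. Indeed, suppose that $\operatorname{MMD}_{K'}(P-Q_1)\le\operatorname{MMD}_{K'}(P-Q_2)$ always implied $D(P-Q_1)\le C\,D(P-Q_2)$. Up to a common scaling, $P-Q_1$ and $P-Q_2$ are arbitrary elements of $\mathcal M_0(\mathcal X)$, so homogeneity would make the two seminorms equivalent.

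As an example, take the infinite polynomial kernel $(1-x\cdot x')^{-\alpha}$ considered in [5], on a subset of the open unit ball of $\mathbb R^d$ with non-empty interior. Functions in the RKHS of $K^2$ on the ball are analytic, so those constant on $\mathcal X$ are constant everywhere. By duality, the Frobenius closure of $\mathbf M(\mathcal M_0(\mathcal X))$ contains $\mathbf M(\delta_x-\delta_0)$ for every $|x|<1$. As $|x|\to1$, the left side of (3) for this operator is of order $K(x,x)\to\infty$, while the right side is $O(\sqrt{K(x,x)})$. This kernel therefore falls under (b).

### 3.2 Radial kernels

We now consider kernels on $\mathbb R^d$ of the form

$$K(x,x')=\int_{\mathbb R^d}e^{i\omega\cdot(x-x')}\lambda(|\omega|)\,d\omega,\qquad 0<K(0,0)<\infty,\tag{4}$$

where $\lambda\colon(0,\infty)\to[0,\infty)$ is non-increasing. This class contains every scale mixture of Gaussian kernels. No other regularity of $\lambda$ is assumed.

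**Theorem 2 (Characterization)** *Let $K$ be as in (4), and let $\mathcal X\subset\mathbb R^d$ be bounded with non-empty interior. The following are equivalent.*

*(i) The discrepancy is Euclidean.*

*(ii) $D$ is equivalent to $\operatorname{MMD}_K$.*

*(iii) $\mathbb H$ is closed under pointwise products, and*
$$\int_1^\infty\frac{\log\lambda(t)}{t^2}\,dt>-\infty.\tag{5}$$

The proof is given in Appendix A. By (ii), there is no matching kernel to design in this class: if the MMD of any kernel is equivalent to the discrepancy, so is that of $K$. For $d=1$, condition (5) is Krein's condition for a stationary process with covariance $K$ not to be determined by its past [6].

A classical sufficient condition for closure under products [8] is

$$\lambda*\lambda\le A\lambda\quad\text{for some constant }A,\tag{6}$$

where the convolution is taken in $\mathbb R^d$. Indeed, $\lambda*\lambda$ is the spectral density of $K^2$, so (6) makes $AK-K^2$ PDS. The RKHS of $K^2$, which contains all products, is then contained in $\mathbb H$ [1]. Since one of $|\eta|$ and $|\omega-\eta|$ is at least $|\omega|/2$, we always have

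$$(\lambda*\lambda)(\omega)\le2K(0,0)\,\lambda(|\omega|/2).\tag{7}$$

*Matérn kernels*, including the Laplace kernel, have $\lambda(t)\propto(\beta^2+t^2)^{-s}$ with $s>d/2$. Condition (5) holds, and (7) implies (6). Their discrepancy is Euclidean.

*Gaussian and inverse multiquadric kernels* have spectral densities that decay at least exponentially, so (5) fails. On any ball, however small, their discrepancy contains all finite metric spaces.

*The threshold lies among infinitely differentiable kernels.* Let $\lambda=e^{-w}$ with $w(t)=\int_0^t\log^{-b}(e+u)\,du$ and $b>0$. By concavity, $w(|\omega|)-w(|\omega-\eta|)\le w(2|\eta|)-w(|\eta|)$ whenever $|\eta|\le|\omega-\eta|$. So (6) holds with $A=2\int e^{w(2|\eta|)-2w(|\eta|)}d\eta$. This is finite, since $2w(t)-w(2t)$ is at least of order $t/\log^{b+1}t$. By (5), the discrepancy is Euclidean if and only if $b>1$.

### 3.3 Explicit constants

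**Proposition 2** *Suppose that $K-a$ and $AK-K^2$ are PDS on $\mathcal X$ for some $a,A>0$. Then*
$$\sqrt a\,\operatorname{MMD}_K\le D\le\operatorname{MMD}_{K^2}\le\sqrt A\,\operatorname{MMD}_K.\tag{8}$$
*Such constants exist for every kernel (4) satisfying (5) and (6) on a bounded set. For the Laplace kernel $e^{-|x-x'|/\sigma}$ on the unit sphere of $\mathbb R^d$, one can take $a=e^{-\sqrt2/\sigma}$ and $A=2$, for every $d$.*

*Proof.* The kernel $K-a$ is PDS if and only if the constant function $\mathbf 1$ belongs to $\mathbb H$ with $\|\mathbf 1\|^2\le1/a$ [1]. By (2), $\operatorname{MMD}_K(\mu)=\|\mathbf M(\mu)\mathbf 1\|\le D(\mu)/\sqrt a$. The other two inequalities follow from (2) and the assumption on $A$. For kernels (4), Lemma 1 in Appendix A shows that (5) implies $\mathbf 1\in\mathbb H$.

On the sphere, put $\beta=\sqrt2/\sigma$ and $t=x\cdot x'$. The Laplace kernel equals $e^{-\beta}\exp(\beta(1-\sqrt{1-t}))$. This is a power series in $t$ with non-negative coefficients and constant term $e^{-\beta}$, which gives $a$. The spectral density of $e^{-b|x|}$ on $\mathbb R^d$ is $c_d\,b\,(b^2+|\omega|^2)^{-(d+1)/2}$. Replacing $b$ by $2b$ multiplies it by at most $2$, which gives $A$. ∎

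## 4 Discrepancy Minimization and Kernel Mean Matching

### 4.1 Guarantees independent of the sample sizes

Algorithm 2 of [5] applies Nesterov's method [17, 18] to the smooth objective
$$G_p(q)=\tfrac12\operatorname{Tr}\big[\mathbf M(\widehat P-q)^{2p}\big]^{1/p}.$$
It starts from a solution $u_0$ of KMM with kernel $K^2$ and solves two QPs per iteration. If $z$ minimizes $G_p$ on $\Delta(S)$, its iterates $v_k$ satisfy [5, Theorem 6 and Section 6.1]

$$G_p(v_k)-G_p(z)\le\frac{2(2p-1)\,\|\mathbf M(z-u_0)\|_F^2}{(k+1)(k+2)}.\tag{9}$$

**Theorem 3** *Under the assumption of Proposition 2, let $\kappa=A/a$. For every $S$, both $R(K,S)$ and $R(K^2,S)$ are at most $\sqrt\kappa$. Moreover, for $\epsilon>0$, $p=1+\lfloor(1+\epsilon)(\log\kappa)/\epsilon\rfloor$ and $k\ge\sqrt{8p\kappa/\epsilon}$,*
$$D(\widehat P-v_k)\le(1+\epsilon)\min_{q\in\Delta(S)}D(\widehat P-q).$$

*Proof.* The first claim follows from (8). So does the inequality $\|\mathbf M(\mu)\|_F^2\le\kappa D(\mu)^2$, which lets $\kappa$ take the place of the rank in the analysis of [5]. First, $\operatorname{Tr}[\mathbf M^{2p}]\le\|\mathbf M\|^{2p-2}\|\mathbf M\|_F^2$ and $\kappa^{1/p}\le1+\epsilon$ give
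$$D(\widehat P-q)^2\le2G_p(q)\le(1+\epsilon)D(\widehat P-q)^2 .$$
Second, the optimality of $u_0$ gives
$$\|\mathbf M(z-u_0)\|_F^2\le\|\mathbf M(\widehat P-z)\|_F^2\le2\kappa G_p(z).$$
By (9), $G_p(v_k)\le(1+8p\kappa/k^2)G_p(z)\le(1+\epsilon)G_p(z)$. Thus $D(\widehat P-v_k)^2\le(1+\epsilon)^2D(\widehat P-q)^2$ for every $q\in\Delta(S)$. ∎

For a Matérn kernel on a fixed bounded domain, $O(1/\epsilon)$ QPs therefore suffice, compared with $O(\sqrt{r\log r}/\epsilon)$ in [5]. For the Laplace kernel with $\sigma=1$ and normalized inputs, $\sqrt\kappa<2.87$. A single KMM problem then solves DM within a factor of 3, in any dimension and for any sample sizes.

### 4.2 Lower bounds for Gaussian kernels

Theorem 2 does not rule out a similar guarantee for Gaussian kernels, because inequivalent norms can have the same minimizers over the simplices $\Delta(S)$. For the kernel $K(x,x')=1_{x=x'}$, for example, $D$ is the $\ell_\infty$ norm and $\operatorname{MMD}_K$ is the $\ell_2$ norm. Both are minimized by spreading the target mass outside $S$ evenly over $S$. The next result shows that this does not happen for Gaussian hypotheses.

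**Theorem 4 (Lower bound for all matching kernels)** *There is an absolute constant $c>0$ with the following property. Let $K$ be a Gaussian kernel of any width, let $\mathcal X\subset\mathbb R^d$ have non-empty interior, and let $d,m\ge2$. There is a set $S\subset\mathcal X$ of at most $m$ points such that every PDS kernel $K'$ on $\mathcal X$ satisfies*
$$R(K',S)\ge c\,\max\Big\{m^{1/4},\ \sqrt{\min\{d,\ m/\log m\}}\Big\}.$$

The kernel $K'$ may depend on $S$ and need not be continuous. For $d\ge m/\log m$, the theorem matches Proposition 1 up to a factor $O(\sqrt{\log m})$. In that range, the Gaussian kernel is nearly the worst possible hypothesis kernel for KMM, and no matching kernel does much better than $K^2$.

The proof, given in Appendix B, uses the fact that KMM responds linearly to small changes of the target. A good approximation ratio therefore yields a linear projection of small norm. We construct source samples for which no such projection exists.

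These samples are tightly clustered, and the bound concerns relative accuracy, as does the guarantee of [5]. In fixed dimension and on a bounded domain, a large ratio is possible only if the optimal discrepancy $D^*$ is small. To see this, truncate the Gaussian feature map of Appendix B at degree $k$. This leaves at most $(k+1)^d$ coordinates and changes each feature vector by $O(2^{-k})$. Hence
$$\operatorname{MMD}_{K^2}(P-Q)\le(k+1)^{d/2}D(P-Q)+O(2^{-k}),$$
and KMM with kernel $K^2$ achieves discrepancy $O(D^*\log^{d/2}(2/D^*))$.

## 5 Conclusion

Whether the discrepancy is a new kind of distance depends on the kernel. For radial kernels with a non-increasing spectral density on bounded domains, it is either equivalent to the MMD of the same kernel or rich enough to contain every finite metric space, and Theorem 2 decides which. For Matérn hypotheses, mean matching minimizes the discrepancy up to a constant factor. For Gaussian hypotheses, no form of mean matching does so in dimension two or more. We have not determined the optimal ratio for Gaussian kernels in a fixed dimension $d\ge2$, where our bounds place its exponent between $1/4$ and $1/2$.

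## References

[1] N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68:337–404, 1950.

[2] S. Ben-David, J. Blitzer, K. Crammer, and F. Pereira. Analysis of representations for domain adaptation. In *NIPS*, 2007.

[3] C. de Boor and A. Ron. On multivariate polynomial interpolation. *Constr. Approx.*, 6:287–302, 1990.

[4] C. de Boor and B. Shekhtman. On the pointwise limits of bivariate Lagrange projectors. *Linear Algebra Appl.*, 429:311–325, 2008.

[5] C. Cortes and M. Mohri. Domain adaptation and sample bias correction theory and algorithm for regression. *Theoret. Comput. Sci.*, 519:103–126, 2014.

[6] H. Dym and H. P. McKean. *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*. Academic Press, 1976.

[7] P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.*, 8:103–105, 1969.

[8] H. G. Feichtinger. Gewichtsfunktionen auf lokalkompakten Gruppen. *Sitzungsber. Österr. Akad. Wiss.*, 188:451–471, 1979.

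[9] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *J. Mach. Learn. Res.*, 13:723–773, 2012.

[10] J. R. Holub. On subspaces of separable norm ideals. *Bull. Amer. Math. Soc.*, 79:446–448, 1973.

[11] J. Huang, A. Smola, A. Gretton, K. Borgwardt, and B. Schölkopf. Correcting sample selection bias by unlabeled data. In *NIPS*, 2006.

[12] A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.*, 9:29–32, 1934.

[13] S. Janson, J. Peetre, and R. Rochberg. Hankel forms and the Fock space. *Rev. Mat. Iberoamericana*, 3:61–138, 1987.

[14] P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, 1988.

[15] Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation: Learning bounds and algorithms. In *COLT*, 2009.

[16] T. S. Motzkin and O. Taussky. Pairs of matrices with property L. II. *Trans. Amer. Math. Soc.*, 80:387–401, 1955.

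[17] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 103:127–152, 2005.

[18] Y. Nesterov. Smoothing technique and its applications in semidefinite optimization. *Math. Program.*, 110:245–259, 2007.

[19] A. Sobczyk. Projections in Minkowski and Banach spaces. *Duke Math. J.*, 8:78–106, 1941.

[20] M. Staib and S. Jegelka. Distributionally robust optimization and generalization in kernel methods. In *NeurIPS*, 2019.

[21] T. Viering, J. Krijthe, and M. Loog. Nuclear discrepancy for single-shot batch active learning. *Mach. Learn.*, 108:1561–1599, 2019.

[22] Y. Yu and C. Szepesvári. Analysis of kernel mean matching under covariate shift. In *ICML*, 2012.

# Appendix

## A Proof of Theorem 2

We may assume that $0$ is interior to $\mathcal X$. Write $e_\omega(x)=e^{i\omega\cdot x}$ and $\widehat\mu(\omega)=\int e_\omega\,d\mu$, so that
$$\operatorname{MMD}_K(\mu)^2=\int|\widehat\mu(\omega)|^2\lambda(|\omega|)\,d\omega.$$
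The complexified RKHS of $K$ on $\mathbb R^d$ consists of the functions $f=\int e_\omega\widetilde f(\omega)\,d\omega$ with $\|f\|^2=\int|\widetilde f|^2/\lambda<\infty$. The space $\mathbb H$ consists of the restrictions of the real ones to $\mathcal X$. For $\mu$ supported in $\mathcal X$, the norm of $\mathbf M(\mu)$ is the same in both spaces, and (1) and (2) hold in both. The letter $C$ denotes constants that may change from line to line.

We use the following theorem of Beurling [14, Chapter VII]. *Let $\nu$ be a finite complex measure on $\mathbb R$ such that*
$$\int_1^\infty t^{-2}\log|\nu|\big(\{s:|s|>t\}\big)\,dt=-\infty.$$
*If $\widehat\nu$ vanishes on an interval of positive length, then $\nu=0$.*

When (5) holds, we use instead a classical construction going back to Ingham [12].

**Lemma 1** *Assume (5). For all $\ell,b>0$, there is a Borel probability measure $\chi$ supported in $\{|x|\le\ell\}$, with $0$ in its support, such that $|\widehat\chi(\omega)|\le C\lambda(|\omega|+b)$ for all $\omega$. Moreover, $\mathbf 1\in\mathbb H$.*

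*Proof.* By (5), $\lambda$ is positive. Let $\theta(t)=\log(\lambda(b)/\lambda(t+b))$ and, for $j\ge1$, let $t_j=\inf\{t\ge1:\theta(t)\ge j\}$. Then
$$\sum_j\frac1{t_j}=\int_1^\infty\frac{\#\{j:t_j<t\}}{t^2}\,dt\le\int_1^\infty\frac{\theta(t)}{t^2}\,dt<\infty .$$
Let $\chi$ be the law of $\sum_{j\ge J}(e\sqrt d/t_j)\,U_j$, where the $U_j$ are independent and uniform on $[-1,1]^d$. For large $J$ its support is as required. If $t_j\le|\omega|$, the characteristic function of the $j$th term has modulus at most $1/e$ at $\omega$. Hence $|\widehat\chi(\omega)|\le e^{J-\theta(|\omega|)}$ for $|\omega|\ge1$. For $|\omega|<1$ the claimed bound follows from $|\widehat\chi|\le1$.

The convolution of $\chi$ with the indicator of a large ball equals $1$ on $\mathcal X$. Its norm is finite, because $|\widehat\chi|^2/\lambda$ is bounded and the indicator is square integrable. ∎

**Step 1: (i) implies (5).** Suppose that (5) fails. Let $F$ belong to the RKHS of $K^2$ on $\mathbb R^d$ and be constant on $\mathcal X$. We claim that $F=0$.

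Choose a real smooth function $\psi\ne0$ with integral zero, supported in a small ball around $0$. Then $F*\psi$ vanishes near $0$. By the Cauchy–Schwarz inequality and (7),
$$\int_{|\omega|>t}|\widetilde F|\,|\widehat\psi|\,d\omega\le\|F\|_{K^2}\Big(\int_{|\omega|>t}(\lambda*\lambda)|\widehat\psi|^2\,d\omega\Big)^{1/2}\le C\sqrt{\lambda(t/2)} .$$
On each line through $0$, the function $F*\psi$ is thus the Fourier transform of a finite measure whose tails obey this bound. By Beurling's theorem, $F*\psi=0$ on every such line. Since $\widehat\psi\ne0$ almost everywhere, $F=0$.

The map $K^2(x,\cdot)\mapsto\mathbf M(\delta_x)$ is an isometry for the Frobenius norm. The claim therefore shows that $\mathbf M(\delta_x)$ lies in the Frobenius closure of $\mathbf M(\mathcal M_0(\mathcal X))$ for every $x\in\mathbb R^d$. If (i) held, then (3) would hold by Theorem 1 and would extend to this closure. It would give
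$$K(0,0)\le C_0\sqrt{K(0,0)}\,\max_{a\in L}|K(x,a)|\qquad(x\in\mathbb R^d).$$
The right side tends to zero as $|x|\to\infty$ by the Riemann–Lebesgue lemma, a contradiction.

**Step 2: (i) prevents sudden drops of $\lambda$.** We show that

$$\lambda(u)\le C\lambda(u+1)\qquad(u\ge1).\tag{A.1}$$

By Step 1, $\lambda$ is positive, so the real functions $g$ with $\widetilde g$ smooth and compactly supported are dense in the real RKHS on $\mathbb R^d$. For each $a\in L$ in (3), choose such a function $g_a$ with $\|g_a-\Phi(a)\|\le1/(2C_0)$. Absorbing the error into the left side of (3) and using (2), we get

$$D(\mu)\le2C_0\max_{a\in L}\operatorname{MMD}_K(g_a\mu)\qquad(\mu\in\mathcal M_0(\mathcal X)).\tag{A.2}$$

Since $\Phi$ is continuous, (A.2) extends to Borel measures of mass zero on a closed ball around $0$ contained in $\mathcal X$. For a complex Borel measure $\mu$ on that ball, apply it to the real and imaginary parts of $\mu-\widehat\mu(0)\delta_0$. This gives

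$$\|\mathbf M(\mu)\|^2\le C\sum_{a\in L}\operatorname{MMD}_K(g_a\mu)^2+C|\widehat\mu(0)|^2.\tag{A.3}$$

Let every $\widetilde g_a$ be supported in $\{|\omega|\le B\}$. Take $\chi$ from Lemma 1, supported in the ball above, with $b=B+2$. Then $|\widehat{g_a\chi}(\eta)|\le C\lambda(|\eta|+2)$ for all $\eta$. We apply (A.3) to $\mu=e_\omega\chi$, with $r=|\omega|$ large.

To bound the left side from below, fix a real function $\phi$ with $\phi(0)\ne0$ and with $\widetilde\phi$ bounded and supported in the unit ball. For $s,t\ge0$ with $s+t=r$, let $f=\phi\,e_{-s\omega/r}$ and $g=\phi\,e_{-t\omega/r}$. Then
$$\int fg\,d\mu=\int\phi^2d\chi>0,\qquad\|f\|^2\le\frac C{\lambda(s+1)},\qquad\|g\|^2\le\frac C{\lambda(t+1)} .$$
Define $\Theta(r)=\sup\{\lambda(s+1)\lambda(t+1):s,t\ge0,\ s+t=r\}$, which is finite. By (1) and (A.3),

$$\Theta(r)\le C\int\lambda(|\eta|+2)^2\lambda(|\eta-\omega|)\,d\eta+C\lambda(r+2)^2,\tag{A.4}$$

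with $C$ independent of $\omega$. We cover the domain of integration by three regions, for a fixed $T<r$.

- The region $|\eta|\le T$ contributes at most $C\lambda(r-T)$.
- In the region where $|\eta|>T$ and $|\eta-\omega|\ge1$, put $s=\min\{|\eta-\omega|-1,r\}$ and $t=r-s\le|\eta|+1$. Monotonicity gives $\lambda(|\eta-\omega|)\lambda(|\eta|+2)\le\Theta(r)$. This region contributes at most $C\,\Theta(r)\int_{|\eta|>T}\lambda(|\eta|)\,d\eta$.
- The region $|\eta-\omega|<1$ and the last term of (A.4) together contribute at most $C\lambda(r+1)^2\le C\,\Theta(r)\lambda(r+1)/\lambda(1)$.

Fix $T$ so that the second contribution is at most $\Theta(r)/4$. For large $r$ the third is also at most $\Theta(r)/4$. Hence $\Theta(r)\le C\lambda(r-T)$, and taking $t=T+2$ in the definition of $\Theta$ gives
$$\lambda(r-T-1)\,\lambda(T+3)\le C\lambda(r-T).$$
This proves (A.1) for large $u$. Positivity and monotonicity extend it to all $u\ge1$.

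**Step 3: (i) implies (ii).** We check that $\|g_af\|\le C\|f\|$ for all $f$ in the RKHS on $\mathbb R^d$. The transform of $g_af$ is $\widetilde g_a*\widetilde f$. Split $\widetilde f$ at $|\omega|=1$. By (A.1), translating the outer part by a vector of length at most $B$ increases its norm in $L^2(1/\lambda)$ by at most a constant factor. So does convolving it with $\widetilde g_a$. The inner part has $L^1$ norm at most $\sqrt{K(0,0)}\|f\|$. Its convolution with $\widetilde g_a$ is therefore bounded by $C\|f\|$, and it is supported in $\{|\omega|\le B+1\}$, where $\lambda\ge\lambda(B+1)$.

It follows that
$$\operatorname{MMD}_K(g_a\mu)=\sup_{\|f\|\le1}\Big|\int g_af\,d\mu\Big|\le C\operatorname{MMD}_K(\mu),$$
and (A.2) gives $D\le C\operatorname{MMD}_K$. Conversely, $\mathbf 1\in\mathbb H$ by Lemma 1, so $\operatorname{MMD}_K\le\|\mathbf 1\|\,D$ by (2).

**Step 4: the remaining implications.** Assume (ii). Then (i) holds, so (5) holds and $\mathbf 1\in\mathbb H$. For $f,g\in\mathbb H$, identity (1) shows that $\mu\mapsto\int fg\,d\mu$ is bounded for $\operatorname{MMD}_K$ on $\mathcal M_0(\mathcal X)$. By the Riesz representation theorem, it equals $\mu\mapsto\int h\,d\mu$ for some $h\in\mathbb H$. Thus $fg-h$ is constant and $fg\in\mathbb H$. This proves (iii).

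Assume (iii). By the closed graph theorem and the uniform boundedness principle, $\|fg\|\le C\|f\|\|g\|$ on $\mathbb H$. Then (1) gives $D\le C\operatorname{MMD}_K$, and Lemma 1 gives the reverse inequality as in Step 3. This proves (ii). ∎

## B Proof of Theorem 4

After a translation and a rescaling, $K(x,x')=e^{-|x-x'|^2/2}$ and $0$ is interior to $\mathcal X$. We use the feature map $x\mapsto e^{-|x|^2/2}(x^\alpha/\sqrt{\alpha!})_{\alpha\in\mathbb N^d}$. For an entire function $b$, write $b_\alpha=\partial^\alpha b(0)$, and let $\|b\|$ be the spectral norm of the Hankel matrix
$$\Gamma(b)=\Big[\frac{b_{\alpha+\beta}}{\sqrt{\alpha!\,\beta!}}\Big]_{\alpha,\beta}.$$
In these coordinates $\mathbf M(\mu)=\Gamma(b_\mu)$, where $b_\mu(z)=\int e^{-|x|^2+x\cdot z}\,d\mu(x)$. We identify $\mu$ with $b_\mu$, so that $D(\mu)=\|\mu\|$.

Let $V_S$ be the real span of the functions $e^{x\cdot z}$, $x\in S$. For a space $V$ of functions, let
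$$V^+=V+z_1V+\dots+z_dV.$$

### B.1 From KMM to linear projections

**Lemma 2** *If $S$ lies in the interior of $\mathcal X$ and $R(K',S)\le C<\infty$, then there is a linear projection of $V_S^+$ onto $V_S$ of norm at most $4C+5$.*

*Proof.* Let $\mathbf e_l$ be the coordinate vectors. For small $h>0$, let $F=S\cup\{x\pm h\mathbf e_l:x\in S,\ l\le d\}$. Let $T_h\colon\mathcal M_0(F)\to\mathcal M_0(S)$ be a linear map that assigns to each measure a least-squares approximation for $\operatorname{MMD}_{K'}$. Call $\nu\in\mathcal M_0(F)$ *admissible* if it is non-negative outside $S$.

Let $P_0$ be uniform on $S$, and let $\nu$ be admissible with rational values. For small rational $t>0$, the measure $\widehat P=P_0+t\nu$ is an empirical distribution. The measure $P_0+tT_h\nu$ lies in $\Delta(S)$ and minimizes the MMD over the affine hull of $\Delta(S)$, so it is a KMM solution. Comparing it with $P_0$ gives $\|\nu-T_h\nu\|\le C\|\nu\|$. If $\nu\in\mathcal M_0(S)$, the optimal discrepancy is zero, so $T_h\nu=\nu$. By continuity, $T_h$ is the identity on $\mathcal M_0(S)$, and

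$$\|T_h\nu\|\le(C+1)\|\nu\|\qquad\text{for all admissible }\nu.\tag{B.1}$$

The measures $\nu^\pm_{x,l}=(\delta_{x\pm h\mathbf e_l}-\delta_x)/h$ are admissible. As $h\to0$, they converge in norm to $\pm\phi_{x,l}$, where $\phi_{x,l}(z)=(z_l-2x_l)e^{-|x|^2+x\cdot z}$. By (B.1), along a subsequence all the $T_h\nu^\pm_{x,l}$ converge, to limits $\tau^\pm_{x,l}\in\mathcal M_0(S)$. Applying (B.1) to $\nu^+_{x,l}+\nu^-_{x,l}$ shows that $\tau^-_{x,l}=-\tau^+_{x,l}$.

Now let $\nu_0\in\mathcal M_0(S)$ and let the $c_{x,l}$ be real. Applying (B.1) to $\nu_0+\sum|c_{x,l}|\,\nu_{x,l}^{\operatorname{sign}c_{x,l}}$ and passing to the limit gives
$$\Big\|\nu_0+\sum c_{x,l}\tau^+_{x,l}\Big\|\le(C+1)\Big\|\nu_0+\sum c_{x,l}\phi_{x,l}\Big\| .$$
This defines a projection onto $\mathcal M_0(S)$, of norm at most $C+1$, on a subspace of $V_S^+$ of codimension at most one. Such a subspace is the range of a projection of norm at most $2$. Composing, we obtain a projection $T_1$ of $V_S^+$ onto $\mathcal M_0(S)$ of norm at most $2C+2$.

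Finally, $\mathcal M_0(S)$ has codimension one in $V_S$. By the Hahn–Banach theorem, there are $v\in V_S$ and a functional $\varphi$ on $V_S^+$ that vanishes on $\mathcal M_0(S)$, with $\varphi(v)=\|\varphi\|=\|v\|=1$. The map $b\mapsto T_1(b-\varphi(b)v)+\varphi(b)v$ is the required projection. ∎

We next let the source points coalesce, as in the interpolation theory of de Boor and Ron [3]. Call an $m$-dimensional space $V$ of real polynomials *attainable* if there are $m$-point sets $S_n\subset\mathbb R^d$ shrinking to $0$, and bases of the spaces $V_{S_n}$ whose Taylor coefficients converge to those of a basis of $V$.

**Lemma 3** *Let $V$ be attainable through the sets $S_n$. Suppose that for every large $n$ some kernel $K'_n$ satisfies $R(K'_n,S_n)\le C$. Then there is a projection of $V^+$ onto $V$ of norm at most $4C+5$.*

*Proof.* Every $b\in V_{S_n}$ satisfies $\prod_{x\in S_n}(\partial_l-x_l)\,b=0$ for each $l$. For large $n$ we have $\prod_{x\in S_n}(1+|x_l|)\le2$. Then $|b_\alpha|\le\max_{1\le j\le m}|b_{\alpha-j\mathbf e_l}|$ whenever $\alpha_l\ge m$, so $\sup_\alpha|b_\alpha|$ is attained on $\{0,\dots,m-1\}^d$.

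The derivatives at $0$ of the basis elements are therefore bounded uniformly in $n$ and $\alpha$. Those of their products with $z_l$ are $O(1+|\alpha|)$. By dominated convergence, the Hankel matrices of all these functions converge in Frobenius norm.

We thus have a finite spanning family of $V_{S_n}^+$ converging in norm to a spanning family of $V^+$. Its images under the projections of Lemma 2 are bounded, so along a subsequence they converge to elements of $V$. The norm bound passes to the limit for every linear combination. The limit map is therefore well defined, and it is a projection with the same bound. ∎

### B.2 Subspaces with no projection of small norm

We first find copies of $\ell_\infty^N$ among homogeneous polynomials. Below, $\langle\cdot,\cdot\rangle$ is the Hermitian product, and $\zeta\cdot z$ is bilinear.

**Lemma 4** *Let $k\ge16\log N$ be a positive multiple of $8$. Let $\zeta_1,\dots,\zeta_N\in\mathbb C^d$ be unit vectors such that $\sum_{j'\ne j}|\langle\zeta_j,\zeta_{j'}\rangle|^{k/4}\le1/2$ for every $j$. Then, with $\gamma=k!/(k/2)!$ and for all $c\in\mathbb C^N$,*
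$$\tfrac12\gamma\|c\|_\infty\le\Big\|\sum_jc_j(\zeta_j\cdot z)^k\Big\|\le\tfrac32\gamma\|c\|_\infty .$$

*Proof.* Let $Z_i$ be the matrix with columns $(\sqrt{i!/\alpha!}\,\zeta_j^\alpha)_{|\alpha|=i}$. Its columns are unit vectors with inner products $\langle\zeta_j,\zeta_{j'}\rangle^i$. The Hankel matrix is block anti-diagonal, so its norm is the largest norm of its blocks
$$\frac{k!}{\sqrt{i!\,(k-i)!}}\;Z_i\operatorname{diag}(c)Z_{k-i}^{\top},\qquad0\le i\le k.$$
For $i\ge k/4$, Gershgorin's theorem places the squared singular values of $Z_i$ in $[1/2,3/2]$. The block $i=k/2$ gives the lower bound, and the blocks with $k/4\le i\le3k/4$ satisfy the upper bound.

For $i<k/4$, the scalar factor is at most $\gamma(3/5)^{k/16}$, because $\binom kj/\binom k{j+1}\le3/5$ for $j<3k/8$. Also $\|Z_i\|\le\sqrt N\le(5/3)^{k/16}$. These blocks satisfy the upper bound too, and the case $i>3k/4$ is symmetric. ∎

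Let $N\ge4$ be a power of two and let $\mathbf H$ be the Sylvester–Hadamard matrix of order $N$. It is symmetric with entries $\pm1$ and trace zero, and $\mathbf H^2=N\mathbf I$. Following Sobczyk [19], consider
$$W=\Big\{w\in\mathbb R^N:\mathbf Hw=\sqrt N\,w,\ \sum_jw_j=0\Big\},\qquad\dim W\ge\frac N2-1\ge\frac N4 .$$
Every projection $T$ onto $W$ satisfies $\mathbf HT=\sqrt N\,T$, so

$$\sqrt N\dim W=\operatorname{Tr}[\mathbf HT]\le\sum_{i,j}|T_{ij}|\le N\|T\|_{\infty\to\infty}.\tag{B.2}$$

Suppose that an attainable space $V$ and real homogeneous polynomials $p_1,\dots,p_N\in V^+$ of degree $k$ have the following two properties.

(P1) For some $\gamma'>0$ and all $w\in\mathbb R^N$, $\ \gamma'\|w\|_\infty\le\|\sum_jw_jp_j\|\le3\gamma'\|w\|_\infty$.

(P2) $V$ is the sum of $\{\sum_jw_jp_j:w\in W\}$ and a space of polynomials of degree less than $k$.

Taking the homogeneous part of degree $k$ does not increase the norm. Indeed, it replaces $\Gamma(b)$ by the average over $\theta$ of $e^{-ik\theta}U_\theta\Gamma(b)U_\theta$, where $U_\theta=\operatorname{diag}(e^{i|\alpha|\theta})$. A projection of $V^+$ onto $V$ of norm $C'$ therefore induces a projection of $\ell_\infty^N$ onto $W$ of norm at most $3C'$. By (B.2), $C'\ge\sqrt N/12$. Lemma 3, together with the trivial bound $R\ge1$, now gives a set $S\subset\mathcal X$ of $\dim V$ points such that

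$$R(K',S)\ge c\sqrt N\quad\text{for every }K',\tag{B.3}$$

with $c>0$ absolute.

It remains to construct two such spaces. We may work in a coordinate subspace of $\mathbb R^d$, since restricting the targets can only decrease $R$. After decreasing $c$, we may also assume that the quantity in the lower bound being proved is large.

### B.3 High dimension

Take $p_j=z_j^k$ for $1\le j\le N$, where $k$ is the smallest multiple of $8$ with $k\ge16\log N$. Lemma 4 gives (P1). Let $s=N-1-\dim W$, introduce further variables $y\in\mathbb R^s$, and set
$$V=\operatorname{span}\{1,\ y_1,\dots,y_s,\ z_j^i\ (j\le N,\ 1\le i<k)\}\oplus\Big\{\sum_jw_jz_j^k:w\in W\Big\}.$$
Then $\dim V=Nk$, each $p_j$ lies in $V^+$, and (P2) holds.

To see that $V$ is attainable, choose $u_1,\dots,u_N\in\mathbb R^s$ such that the map $w\mapsto(\sum_jw_j,\sum_jw_ju_j)$ is onto $\mathbb R^{1+s}$ with kernel $W$. For $h>0$ and $\eta=h^{2k/3}$, let
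$$S_h=\{(ih\,\mathbf e_j,\ \eta u_j):1\le j\le N,\ 1\le i\le k\}\subset\mathbb R^{N+s}.$$
This set has $Nk$ points. All limits below are taken coefficient by coefficient as $h\to0$.

For $1\le i<k$, the space $V_{S_h}$ contains
$$e^{\eta u_j\cdot y+hz_j}\Big(\frac{e^{hz_j}-1}h\Big)^i\longrightarrow z_j^i .$$
Since $k$ is even and $\eta^2=o(h^k)$, it also contains
$$f_j=e^{\eta u_j\cdot y}\big(1-(e^{hz_j}-1)^k\big)=1+\eta\,u_j\cdot y-h^kz_j^k+o(h^k).$$
Thus $f_1\to1$. If $\sum_jw_j=0$ and $\sum_jw_ju_j=\mathbf e_l$, then $\eta^{-1}\sum_jw_jf_j\to y_l$. If $w\in W$, then $-h^{-k}\sum_jw_jf_j\to\sum_jw_jz_j^k$. These limits include a basis of $V$, and the $Nk$ functions converging to that basis are independent for small $h$. So $V$ is attainable.

The construction uses at most $2N$ dimensions and $O(N\log N)$ points. We can therefore take $N$ of order $\min\{d,m/\log m\}$ in (B.3).

### B.4 The plane

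Here we need a real version of a theorem of Motzkin and Taussky [16]. The complex version was applied to bivariate interpolation in [4].

**Lemma 5** *Every pair $(A,B)$ of commuting real $n\times n$ matrices with real eigenvalues is a limit of pairs that are simultaneously diagonalizable over $\mathbb R$.*

*Proof.* We use induction on $n$. If one of the matrices has two distinct eigenvalues, its generalized eigenspaces split both matrices, and the induction hypothesis applies. Otherwise we may subtract scalars and assume that both are nilpotent. Let $q\ge1$ be minimal with $A^q=0$.

If $q=n$, then $A$ is a single Jordan block and $B=\pi(A)$ for a real polynomial $\pi$. Perturb $A$ to a matrix $A'$ with distinct real eigenvalues, and take the pair $(A',\pi(A'))$.

If $q<n$, note that $B$ is nilpotent on the range of $A^{q-1}$. Choose a vector $v$ and a row vector $\varphi$ with $BA^{q-1}v=0$ and $\varphi A^{q-1}v=1$. The matrix $E=\sum_{j=0}^{q-1}A^jv\varphi A^{q-1-j}$ commutes with $A$. For $t\ne0$, the $q\times q$ matrix with entries
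$$G_{ij}=\varphi\,(t\mathbf I-B)^{-1}A^{q-1+j-i}v\qquad(0\le i,j<q)$$
is triangular with diagonal entries $1/t$. Hence
$$\det(t\mathbf I-B-\epsilon E)=t^n\det(\mathbf I-\epsilon G)=t^{n-q}(t-\epsilon)^q.$$
For real $\epsilon\ne0$, the pair $(A,B+\epsilon E)$ falls under the first case. Letting $\epsilon\to0$ completes the proof. ∎

It follows that every finite-dimensional space $V$ of real polynomials in two variables that is closed under differentiation is attainable. Indeed, let $A$ and $B$ be the nilpotent operators $\partial_1$ and $\partial_2$ on $V$. Approximate them by pairs $(A_n,B_n)$ as in Lemma 5, and let $S_n\subset\mathbb R^2$ be the set of joint eigenvalues. These sets have at most $\dim V$ points and shrink to $0$. For $v\in V$, the function
$$v_n(z)=\big(e^{z_1A_n+z_2B_n}v\big)(0)$$
lies in $V_{S_n}$, and its Taylor coefficients converge to those of $v$. For large $n$, a basis of $V$ thus yields $\dim V$ independent functions, which form a basis of $V_{S_n}$.

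Now let $k$ be the largest multiple of $8$ with $(k+1)(k+2)/2\le m$. For $u\in\mathbb C$, put $\zeta_u=(1,u)/\sqrt{1+|u|^2}$. If $|u|,|u'|\le1$, then
$$|\langle\zeta_u,\zeta_{u'}\rangle|^2=1-\frac{|u-u'|^2}{(1+|u|^2)(1+|u'|^2)}\le e^{-|u-u'|^2/4}.$$
Choose points $u_1,\dots,u_N$ of the lattice $(12/\sqrt k)(\mathbb Z+i\mathbb Z)$ in the open upper half of the unit disc, with $N$ a power of two of order $k$. Since $\sum_{n\in\mathbb Z^2\setminus\{0\}}e^{-9|n|^2/2}<1/2$, Lemma 4 applies, for large $k$, to the $2N$ vectors $\zeta_{u_j}$ and $\zeta_{\bar u_j}$. The real polynomials
$$p_j=(\zeta_{u_j}\cdot z)^k+(\zeta_{\bar u_j}\cdot z)^k$$
therefore satisfy (P1).

Let $V$ be the sum of $\{\sum_jw_jp_j:w\in W\}$ and the space of all real polynomials of degree less than $k$. It is closed under differentiation, hence attainable. It has dimension at most $m$ and satisfies (P2), and $V^+$ contains every $p_j$. Since $N$ is of order $\sqrt m$, (B.3) gives the bound $c\,m^{1/4}$. Taking the better of the two constructions proves the theorem. ∎
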